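# On the limits of small inequalities and Chvátal–Gomory cuts for imposing connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The separator and indegree inequalities for the connected subgraph polytope have integer coefficients and right-hand side one, as does every facet obtained from them by sequential lifting. This paper determines how much can be gained, in the worst case, by allowing larger right-hand sides and by adding cuts. For a graph on $n$ vertices, impose *all* valid integer inequalities with right-hand side at most $t$, and then perform $r$ rounds of Chvátal–Gomory cuts. We show that the worst-case integrality gap is

$$1+\frac nt\,2^{-\Theta(1+r/n)}$$

for large $n$, $1\le t\le 2^{cn}$ and $0\le r\le cn^2$, where $c>0$ is a constant. In particular, lifting followed by $O(n)$ rounds of cuts improves on the 0-1 bounds by only a constant factor in the worst case, and $\Theta(n\log n)$ rounds are necessary and sufficient to guarantee a gap of two. Without cuts, the bound $1+\Theta(n/t)$ is already attained by graphs that become forests when three vertices are deleted.

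**Keywords:** connected subgraph polytope; integrality gap; lifting; Chvátal–Gomory cuts

## 1 Introduction

Integer programs often require the selected vertices of a network to induce a connected subgraph. A popular approach uses one variable per vertex and enforces connectivity with inequalities whose coefficients are small integers. This paper asks how strong such a model can be.

Throughout, $G=(V,E)$ is a simple graph with $n$ vertices. A set $S\subseteq V$ is *connected* if it is empty or $G[S]$ is connected. Its characteristic vector is $x^S$, and $w(S):=\sum_{v\in S}w_v$.

**Definition 1.** *The connected subgraph polytope is $\mathscr P(G):=\operatorname{conv}\{x^S\mid S\text{ is connected}\}$. The integrality gap of a polytope $R$ with $\mathscr P(G)\subseteq R\subseteq[0,1]^n$ is*

$$\operatorname{gap}(R):=\min\{\rho\mid R\subseteq\rho\,\mathscr P(G)\}.$$

Equivalently, $\operatorname{gap}(R)$ is the largest ratio between the LP bound over $R$ and the maximum weight of a connected set, over all weight vectors with a positive entry.

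Wang, Buchanan, and Butenko [13] study two classes of inequalities for $\mathscr P(G)$:

$$(a,b\text{-separator inequality})\qquad x_a+x_b-\sum_{v\in C}x_v\le1,$$

$$(\text{indegree inequality})\qquad \sum_{v\in V}(1-\operatorname{indeg}(v))\,x_v\le1.$$

Here $C$ separates the nonadjacent vertices $a$ and $b$, and indegrees refer to an arbitrary orientation of $G$. Let $Q(G)$ be defined by the first class and the 0-1 bounds, and $Q'(G)$ by the second class and nonnegativity. They prove that $Q(G)$ is exact if and only if the independence number $\alpha(G)$ is at most two, and that $Q'(G)$ is exact if and only if $G$ is a forest. They also show that the 0-1 bounds alone have gap at most $\alpha(G)\le n$. In their experiments on $G(n,p)$ random graphs, the two classes together give the optimal value on 122 of 125 instances.

There are three natural ways to strengthen this relaxation without new variables. One can lift facets from subgraphs, which is the main tool of [13]. One can look for inequalities with larger right-hand sides. Finally, one can add general-purpose cuts. The next definition covers the first two.

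**Definition 2.** *For an integer $t\ge1$, let $R_t(G)$ be the set of $x\in[0,1]^n$ that satisfy every inequality $\pi x\le\pi_0$ valid for $\mathscr P(G)$ with $\pi\in\mathbb Z^n$, $\pi_0\in\mathbb Z$ and $\pi_0\le t$.*

Negative coefficients are not restricted. Sequential lifting of zero-valued variables [13, Lemma 3] preserves both integrality and the right-hand side. Thus $R_1(G)$ lies in $Q(G)\cap Q'(G)$ and satisfies every facet lifted from a separator or indegree inequality of an induced subgraph, even though such lifting can be NP-hard [13, Theorem 7].

For the third way, let $R^{(r)}$ denote the result of $r$ rounds of Chvátal–Gomory (CG) cuts on $R$, where a round adds all CG cuts at once.

### 1.1 Our contributions

Our main result is the following.

**Theorem 1.** *There are constants $c,C>0$ with the following properties.*

1. *For every $n$-vertex graph $G$ and all integers $t\ge1$ and $r\ge0$,*
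$$\operatorname{gap}\big(R_t(G)^{(r)}\big)\le1+\frac nt\,2^{-\lfloor r/(6n)\rfloor}.$$
2. *For every sufficiently large $n$, there is a bipartite, 2-degenerate $n$-vertex graph $G$ such that, for all integers $1\le t\le2^{cn}$ and $0\le r\le cn^2$,*
$$\operatorname{gap}\big(R_t(G)^{(r)}\big)\ge1+\frac{cn}t\,2^{-Cr/n}.$$

In the worst case, then, $\Theta(n)$ rounds of cuts are worth one bit of the right-hand side.

In Section 2, we prove the upper bound by adapting known rounding and scaling arguments. In Section 3, we develop the tools for the lower bounds. The main one is a sparse linear system with no small approximate integer solutions other than those that are nearly trivial. We obtain it by a counting argument.

In Section 4, we prove the lower bound in Theorem 1. It follows that $Q(G)\cap Q'(G)$ can need $\Omega(n\log n)$ rounds of cuts to reach even a gap of $n^{0.99}$.

In Section 5, we show that the exactness of the indegree inequalities on forests is fragile. For $r=0$, the lower bound in Theorem 1 holds for graphs, depending on $t$, that are three vertex deletions away from a forest.

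### 1.2 Preliminaries and related work

Since the empty set and single vertices are connected, every valid inequality has $\pi_0\ge0$ and $\pi_v\le\pi_0$. If $\pi_0\le t$, then raising any coefficient below $-nt$ to $-nt$ preserves validity. Hence finitely many inequalities describe $R_t(G)$, and it is a rational polytope. The integer points of $Q(G)$, and therefore of $R_t(G)$, are exactly the characteristic vectors of connected sets.

A *CG cut* for a rational polytope $R$ is an integer inequality $\pi x\le\pi_0$ such that $\pi x<\pi_0+1$ on $R$. The closure $R^{(1)}$ is the set of points satisfying all CG cuts, and $R^{(r+1)}=(R^{(r)})^{(1)}$. This operation preserves inclusions and integer points. The closure is a rational polytope, and $F^{(1)}=F\cap R^{(1)}$ for every face $F$ of $R$ [11, Chapter 23]. The *Chvátal rank* is the number of rounds needed to reach the integer hull.

Since [13], Rehfeldt, Franz, and Koch [9] have given a compact exact formulation for graphs with $\alpha(G)\le3$. Moura, Yaman, and Leus [8] have introduced a common generalization of the separator and indegree inequalities. Their inequalities are integral with right-hand side one, so our lower bounds apply to them.

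For arbitrary polytopes in $[0,1]^n$, Eisenbrand and Schulz [6] bound the Chvátal rank by $O(n^2\log n)$, and Del Pia [5] has recently improved this to $O(n^2)$. The closest earlier work is the $\Omega(n^2)$ lower bound of Rothvoß and Sanità [10], for the convex hull of a knapsack set and one fractional point. We follow their strategy of tracking a point along a segment (see also [4]) and showing that every dangerous cut has large slack, because a certain normal vector has no good small integer approximation. Their examples have bounded multiplicative gap. Here the slack has to come from a sparse graph, and the gap starts at order $n$.

Integrality gaps after CG rounds are studied in [1, 3, 12]. In particular, Buresh-Oppenheim et al. [3] show that constant gaps for satisfiability problems survive $\Omega(n)$ rounds. We know of no earlier result in which a polynomially large gap for a standard combinatorial relaxation survives a number of rounds superlinear in its dimension.

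## 2 Upper Bounds for Arbitrary Graphs

In this section, we prove the first part of Theorem 1.

**Proposition 1.** *For every graph, $\operatorname{gap}(R_t(G))\le1+n/t$.*

*Proof.* Scale a weight vector $w$ so that its maximum over $\mathscr P(G)$ is 1, and let $\pi_v=\lfloor tw_v\rfloor$. Then $\pi x\le t$ is valid. Hence $t\,wx\le\pi x+n\le t+n$ for all $x\in R_t(G)$. ∎

The next lemma uses an induction over faces in the manner of [6].

**Lemma 1.** *Let $R\subseteq[0,1]^n$ be a rational polytope, and let the integer inequality $\pi x\le\pi_0$ hold on $R\cap\mathbb Z^n$. If $\pi x\le\pi_0+g$ on $R$ for an integer $g\ge0$, then $\pi x\le\pi_0$ on $R^{(2n+2g)}$.*

*Proof.* We show by induction on $k+j$ that $\pi x\le\pi_0+g-j$ on $R^{(2k+2j)}\cap F$, for every $k$-dimensional face $F$ of the cube and $0\le j\le g$. The cases $k=0$ and $j=0$ hold by assumption.

Otherwise, let $K=R^{(2k+2j-2)}\cap F$ and $\beta=\pi_0+g-j+1$, and let $x_v$ be a coordinate that is not fixed on $F$. By induction, $\pi x\le\beta$ on $K$, and $\pi x\le\beta-1$ at the points of $K$ with $x_v\in\{0,1\}$. So $0<x_v<1$ on the face $\{x\in K\mid\pi x=\beta\}$, and this face has empty closure. Consequently $\pi x<\beta$ on $K^{(1)}$, and $\pi x\le\beta-1$ on $K^{(2)}=R^{(2k+2j)}\cap F$. ∎

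**Proposition 2.** *For every graph, $Q(G)^{(4n)}\subseteq R_1(G)$ and $R_t(G)^{(6n)}\subseteq R_{2t}(G)$.*

*Proof.* A valid integer inequality with $\pi_0\le1$ satisfies $\pi x\le n$ on the cube, so Lemma 1 applies with $g=n$. One with $\pi_0\le2t$ satisfies $\pi x\le(1+n/t)\pi_0\le\pi_0+2n$ on $R_t(G)$, so Lemma 1 applies with $g=2n$. ∎

Iterating the second inclusion and applying Proposition 1 proves Theorem 1(1).

## 3 Tools for the Lower Bounds

In this section, we construct the linear system. We then show how to give valid inequalities large slack, and how large slack slows down CG cuts.

### 3.1 A sparse system that is hard to solve approximately

Given $k=(k_1,\dots,k_L)\in\{2,3\}^L$, define

$$\gamma_0=\gamma_1=\frac1{k_1+1},\qquad \gamma_i=\frac{1-\gamma_{i-1}}{k_i}\quad(2\le i\le L).$$

A recurrence of this form with all $k_i=2$ is used in [1] to obtain large facet coefficients. We will need the freedom to choose $k$. By induction,

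$$\gamma_i\in[\tfrac3{10},\tfrac25]\ \text{ if }k_i=2,\qquad \gamma_i\in[\tfrac15,\tfrac4{15}]\ \text{ if }k_i=3.\tag{1}$$

Arrange *items* $1,\dots,N$ into consecutive *blocks* $B_1,\dots,B_L$ with $|B_i|=k_i+1$, so that $N\le4L$. The first item of $B_i$ has *value* $\gamma_{i-1}$, and its other items have value $\gamma_i$. Write $g_j$ for the value of item $j$. Then $g(B_i)=1$ for each $i$.

Items $j$ and $j+1$ are *linked* unless $j$ is the first item of one of $B_2,\dots,B_L$. Linked items have equal values, so $g$ solves the system

$$y_j=y_{j+1}\quad(j,j+1\text{ linked}),\qquad\quad y(B_i)=y(B_{i+1})\quad(1\le i<L).\tag{2}$$

Let $\operatorname{err}(y)$ be the sum, over these equations, of the absolute difference between the two sides.

**Lemma 2.** *There is a constant $\eta\in(0,1)$ such that, for all sufficiently large $L$, some $k\in\{2,3\}^L$ has the following property. If $y\in\mathbb Z^N$ has $\operatorname{err}(y)\le\eta L$, and $y(B_i)=0$ for at most $\eta L$ indices $i$, then $|y(B_i)|>2^{\eta L}$ for every $i$.*

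*Proof.* Suppose that $k$ fails, as witnessed by $y$. We show that $k$ has a short description.

Let $p_i$ be the entry of $y$ at the last item of $B_i$, let $p_0=p_1$, and put $U_i=p_{i-1}+k_ip_i$. The differences $y(B_i)-U_i$ are sums of differences across links, with each link used at most three times in total. Hence

$$\sum_{i}|y(B_i)-U_i|\le3\eta L,\qquad\sum_{i\ge2}|U_i-U_{i-1}|\le6\eta L.$$

In particular, at most $4\eta L$ of the integers $U_i$ are zero.

Let $\delta_i=p_i-\gamma_iU_i$. Then $\delta_1=0$, and for $i\ge2$,

$$k_i\delta_i=(U_i-p_{i-1})-(1-\gamma_{i-1})U_i=-\delta_{i-1}+\gamma_{i-1}(U_i-U_{i-1}).$$

Thus $2|\delta_i|\le|\delta_{i-1}|+|U_i-U_{i-1}|$, and summing gives $\sum_i|\delta_i|\le6\eta L$.

Call $i$ *exceptional* if $U_i=0$ or $|\delta_i|\ge1/60$. There are at most $364\eta L$ exceptional indices. For any other index, $|p_i/U_i-\gamma_i|<1/60$, so (1) gives

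$$k_i=2\iff p_i/U_i>17/60.\tag{3}$$

Set $\varphi_i=k_i-1$ if $i$ is exceptional and $\varphi_i=0$ otherwise.

Record $p_L$, $U_L$, the differences $U_i-U_{i-1}$, and $\varphi$. This record determines every $U_i$. It then determines $k$: for $i=L,\dots,1$, read $k_i$ from $\varphi_i$ or from (3), and compute $p_{i-1}=U_i-k_ip_i$.

Since some $|y(B_i)|$ is at most $2^{\eta L}$, both $|U_L|$ and $|p_L|$ are at most $2^{\eta L}+10\eta L$. The rest of the record is an integer vector of length less than $2L$ and $\ell_1$-norm at most $m=\lfloor734\eta L\rfloor$. So the number of records is at most

$$\big(2^{\eta L+1}+20\eta L+1\big)^2\;2^m\binom{2L+m}{m}.$$

For a small enough constant $\eta$ and large $L$, this is less than $2^L$. Hence some $k$ does not fail. ∎

From now on, $\eta$ and $k$ are as in Lemma 2.

### 3.2 Creating slack

A *move system* for a connected set $S$ is a finite family $\mathcal M$ of vectors, split into $\chi$ possibly empty classes, with the following property. Whenever $\mathcal M'$ lies within one class, $x^S+\sum_{m\in\mathcal M'}m$ is the characteristic vector of a connected set. The *center* of the system is

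$$x^\circ=x^S+\frac1{2\chi}\sum_{m\in\mathcal M}m.$$

**Lemma 3.** *The center belongs to $\mathscr P(G)$, and every valid inequality satisfies*

$$\pi_0-\pi x^\circ\ge\frac1{2\chi}\sum_{m\in\mathcal M}|\pi m|.$$

*Proof.* Choose a class uniformly at random, and apply each of its moves with probability $1/2$. The result is a connected set whose characteristic vector has mean $x^\circ$.

For each class, validity gives $\pi_0\ge\pi x^S+\sum\max\{\pi m,0\}$, where the sum runs over that class. Average over the classes and use $\max\{a,0\}-a/2=|a|/2$. ∎

### 3.3 Surviving many rounds

The following lemma isolates the segment argument of [10]. We call $\pi_0-\pi x^\circ$ the *slack* of an inequality.

**Lemma 4.** *Let $R\supseteq\mathscr P(G)$ be a rational polytope, let $x^\circ\in\mathscr P(G)$, and let $x^\circ+\varepsilon d\in R$ with $\varepsilon>0$. Let $\lambda,M>0$, and suppose that every valid integer inequality violated by $x^\circ+\varepsilon d$ has slack at least $\lambda$ or has $\pi d\ge M$. If $\varepsilon e^{-r/\lambda}M\ge\lambda+1$, then*

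$$x^\circ+\varepsilon e^{-r/\lambda}d\in R^{(r)}.$$

*Proof.* Put $\varepsilon_r=\varepsilon e^{-r/\lambda}$ and use induction on $r$. Let $\pi x\le\pi_0$ be a CG cut for $R^{(r-1)}$. It is valid for $\mathscr P(G)$, so its slack $\sigma$ is nonnegative. By induction,

$$\varepsilon_{r-1}\,\pi d<\sigma+1.\tag{4}$$

If the cut holds at $x^\circ+\varepsilon d$, then it holds on the whole segment. Suppose it does not. If $\sigma<\lambda$, then $\varepsilon_{r-1}\pi d\ge\varepsilon_rM\ge\lambda+1$, contradicting (4). So $\sigma\ge\lambda$, and

$$\varepsilon_r\,\pi d<e^{-1/\lambda}(\sigma+1)\le\frac\lambda{\lambda+1}(\sigma+1)\le\sigma.$$

Hence $x^\circ+\varepsilon_rd$ satisfies the cut. ∎

## 4 A Matching Lower Bound

In this section, we prove Theorem 1(2). We encode the system (2) in a stable set problem and then pass to connected sets. As in the reduction of [13, Theorem 7], one added vertex lets many small stars be selected together. Its negative weight cancels almost all of the optimum, a device familiar from the inapproximability of net worth maximization [7].

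### 4.1 The graph and its weights

For large $L$, there is an 8-regular graph on $\{1,\dots,L\}$ in which every set $X$ with $|X|\le L/2$ has at least $|X|$ edges leaving it [2]. Add the edges $\{i,i+1\}$ and call the result $\Gamma$. Enlarge (2) to include $y(B_i)=y(B_{i'})$ for every edge $\{i,i'\}$ of $\Gamma$.

Each equation $e$ now has the form $y(A_e)=y(A'_e)$, where $A_e$ and $A'_e$ are disjoint and $g(A_e)=g(A'_e)\le1$. An equation involves at most 8 items, and an item occurs in at most 12 equations.

Define a graph $H$ whose vertices are the items, together with three vertices $a_e,a'_e,b_e$ for each equation $e$. Its edges are as follows.

- Join $a_e$ to $A_e$, join $a'_e$ to $A'_e$, and join $b_e$ to $A_e\cup A'_e$.
- Join $a_e$ to $a'_e$.
- If two distinct equations share an item, join all three vertices of one to all three vertices of the other.

Give item $j$ the weight $\omega_j=g_j$, and give each of the three vertices of $e$ the weight $g(A_e)$. All weights are at most 1.

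**Lemma 5.** *The set $I_0$ of all items is a maximum-weight stable set of $H$. Its weight is $L$.*

*Proof.* Let $I$ be stable. The equations that contribute a vertex to $I$ involve pairwise disjoint sets of items. Such an equation contributes $\{a_e\}$, $\{a'_e\}$, $\{b_e\}$, $\{a_e,b_e\}$ or $\{a'_e,b_e\}$. In each case, the contribution weighs at most as much as the items adjacent to it, and these items are not in $I$. ∎

Obtain $G$ by subdividing every edge of $H$ once and adding a vertex $z$ adjacent to all of $V(H)$. This graph is bipartite. It is 2-degenerate, since deleting the subdivision vertices, which have degree two, leaves a star. As $H$ has bounded degree, $G$ has $O(L)$ vertices. We take $L=\Theta(n)$ and add isolated vertices of weight zero to reach exactly $n$ vertices.

Define weights on $G$ by

$$w_z=1-L,\qquad w_v=\omega_v-\deg_H(v)\ \ (v\in V(H)),\qquad w_f=1\ \ (f\text{ a subdivision vertex}).$$

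For $v\in V(H)$, let $T_v$ consist of $v$ and the subdivision vertices adjacent to it. Then $T_v$ is connected and $w(T_v)=\omega_v$. If $I$ is stable in $H$, then the sets $T_v$ with $v\in I$ are disjoint, and

$$S(I):=\{z\}\cup\bigcup_{v\in I}T_v$$

is connected.

**Lemma 6.** *The maximum weight of a connected set is $w(S(I_0))=1$.*

*Proof.* Single vertices have weight at most 1. Let $S$ be a larger connected set, and put $J=S\cap V(H)$. Every subdivision vertex in $S$ has a neighbor in $J$, so

$$w(S\setminus\{z\})\le\omega(J)-|E(H[J])|.$$

If $z\notin S$, then $H[J]$ is connected, and the right side is at most $|J|-(|J|-1)=1$.

If $z\in S$, delete one endpoint of each edge of $H[J]$. This leaves a stable set of weight at least $\omega(J)-|E(H[J])|$. By Lemma 5, the right side is at most $L$, so $w(S)\le1$. ∎

### 4.2 The fractional points

For each equation $e$, consider four changes to $I_0$:

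1. replace $A_e$ by $\{a_e\}$;
2. replace $A'_e$ by $\{a'_e\}$;
3. replace $A_e\cup A'_e$ by $\{a_e,b_e\}$;
4. replace $A_e\cup A'_e$ by $\{a'_e,b_e\}$.

Each gives a stable set of weight $L$. Let $m^e_1,\dots,m^e_4$ be the corresponding changes to $x^{S(I_0)}$. Each is the sum of $x^{T_v}$ over the added vertices minus the same sum over the removed vertices.

Changes for equations with no common items can be made simultaneously. Thus greedy coloring turns these vectors into a move system for $S(I_0)$ with a constant number $\chi$ of classes. Let $x^\circ$ be its center, and let $d=\sum_{j=1}^Nx^{T_j}$. Since all moves have weight zero,

$$w(x^\circ+\varepsilon d)=1+\varepsilon L.\tag{5}$$

Put $\lambda=\eta L/(2\chi)$.

**Lemma 7.** *Every valid integer inequality, with slack $\sigma=\pi_0-\pi x^\circ$, satisfies one of the following:*

- *(a) $\sigma\ge\lambda$ and $\pi d\le4L\pi_0$;*
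- *(b) $\pi d\le2\chi\sigma$;*
- *(c) $\pi d>2^{\eta L}$ and $4\pi_0>2^{\eta L}$.*

*Proof.* For each item $j$, let $y_j=\pi(T_j)$. Then $y$ is integral and $y_j\le\pi_0$. With $Y_i=y(B_i)$, we have $Y_i\le4\pi_0$ and $\pi d=\sum_iY_i\le4L\pi_0$.

For each equation $e$,

$$y(A_e)-y(A'_e)=\pi m^e_3-\pi m^e_4-\pi m^e_1+\pi m^e_2.$$

So Lemma 3 gives

$$\Delta:=\sum_e|y(A_e)-y(A'_e)|\le2\chi\sigma.$$

If $\Delta>\eta L$, then (a) holds. Assume from now on that $\Delta\le\eta L$.

Let $\mu$ be an integer median of $Y_1,\dots,Y_L$. Consider the sets $\{i\mid Y_i>\theta\}$ for integers $\theta\ge\mu$, and $\{i\mid Y_i<\theta\}$ for integers $\theta\le\mu$. Each has size at most $L/2$. Summing the expansion property of $\Gamma$ over these sets gives

$$\sum_i|Y_i-\mu|\le\sum_{\{i,i'\}\in E(\Gamma)}|Y_i-Y_{i'}|\le\Delta.\tag{6}$$

If $\mu\le0$, then $\pi d\le\Delta\le2\chi\sigma$, which is (b).

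If $\mu\ge1$, then (6) shows that at most $\eta L$ of the $Y_i$ are zero. Also $\operatorname{err}(y)\le\Delta\le\eta L$, so Lemma 2 gives $|Y_i|>2^{\eta L}$ for all $i$. By (6), $Y_i>-\eta L>-2^{\eta L}$. Hence every $Y_i$ exceeds $2^{\eta L}$, and (c) holds. ∎

### 4.3 The gap after cutting

*Proof of Theorem 1(2).* Since $L=\Theta(n)$, we can choose $c>0$ so that $t\le2^{cn}$ and $r\le cn^2$ imply

$$t\le2^{\eta L/3},\qquad e^{r/\lambda}\le2^{\eta L/3}.\tag{7}$$

Let $\varepsilon=\eta/(8\chi t)$. The point $x^\circ+\varepsilon d$ satisfies an inequality exactly when $\varepsilon\,\pi d\le\sigma$. It therefore satisfies every inequality of type (b). It also satisfies every inequality of type (a) with $\pi_0\le t$, because $4Lt\varepsilon=\lambda$. By (7), for large $L$, no inequality of type (c) has $\pi_0\le t$. The 0-1 bounds are themselves valid integer inequalities with $\pi_0\le t$, so $x^\circ+\varepsilon d\in R_t(G)$.

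A valid integer inequality violated by this point has type (a) or (c). Moreover, by (7), for large $L$,

$$\varepsilon e^{-r/\lambda}\,2^{\eta L}\ge\frac\eta{8\chi}\,2^{\eta L/3}\ge\lambda+1.$$

So Lemma 4 applies with $M=2^{\eta L}$. Together with (5) and Lemma 6, it yields

$$\operatorname{gap}\big(R_t(G)^{(r)}\big)\ge1+\frac{\eta L}{8\chi t}\,e^{-r/\lambda}.$$

Both $L$ and $\lambda$ are $\Theta(n)$. The theorem follows after decreasing $c$ if necessary. ∎

**Corollary 1.** *Let $R$ be $Q(G)$, $Q(G)\cap Q'(G)$, or $R_1(G)$. In the worst case over $n$-vertex graphs:*

1. *for each fixed $a\ge0$, the gap after $\lfloor an\rfloor$ rounds is $\Theta(n)$;*
2. *reaching gap 2 takes $\Theta(n\log n)$ rounds, as does reaching gap $n^{1-\delta}$ for any fixed $\delta\in(0,1)$;*
3. *the Chvátal rank of $R$ is $\Theta(n^2)$.*

*Proof.* By Proposition 2, $R^{(r+4n)}\subseteq R_1(G)^{(r)}\subseteq R^{(r)}$. Apply Theorem 1 with $t=1$. The upper bounds in the first and third statements come from [13, Proposition 3] and [5], respectively. ∎

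## 5 Graphs That Are Almost Forests

The graphs of Section 4 are built from expanders. In this section, we show that large right-hand sides are needed even for graphs that are very close to the class on which $Q'(G)$ is exact.

**Theorem 2.** *There is a constant $c>0$ such that, for all sufficiently large $n$ and each integer $1\le t\le2^{cn}$, some $n$-vertex graph $G$ becomes a forest when three vertices are deleted and satisfies*

$$\operatorname{gap}(R_t(G))\ge1+cn/t.$$

### 5.1 The graph and its weights

We use the system (2), without the extra equations from $\Gamma$. Consider the following tree.

- Start with a path $c_1,v_1,c_2,v_2,\dots,v_{N-1},c_N$.
- Attach leaves $b_j^1,b_j^2$ to each $c_j$.
- Attach a vertex $q_j$ to each $v_j$, and leaves $a_j^1,a_j^2$ to each $q_j$.

Take $K\ge1$ copies of this tree, a set $Z$ of $10K$ further vertices, and three *hubs* $z_1,z_2,z_3$. For $h=1,2$, join $z_h$ to all vertices $a_j^h$ and $b_j^h$. Join $z_3$ to all vertices $c_j$. Join all three hubs to $Z$. Deleting the hubs leaves a forest, and for large $L$ there are at most $30KL$ vertices.

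For $h=1,2$, we partition the items into *groups* and define *tolls* $\tau_j^h$.

- For $h=1$, the groups are the single items. The toll $\tau_j^1$ is $g_j$ if $j$ and $j+1$ are linked, and 1 otherwise.
- For $h=2$, the groups are the blocks. The toll $\tau_j^2$ is 0 if $j$ and $j+1$ lie in the same block, and 1 otherwise.

Let $u_j^h\le1$ be the total value of the group containing $j$. A toll between two different groups is at least the value of each of them. If (2) equates the two groups, then the toll equals their common value.

In every copy, assign the weights

$$w(c_j)=g_j,\quad w(b_j^h)=-u_j^h,\quad w(v_j)=-2,\quad w(q_j)=2,\quad w(a_j^h)=\tau_j^h-2.$$

Each vertex of $Z$ has weight $L$. Taking vertices from all copies, define the connected sets

$$S_h=\{z_h\}\cup Z\cup\{\text{all }q_j\text{ and }a_j^h\}\quad(h=1,2),\qquad S_3=\{z_3\}\cup Z\cup\{\text{all }c_j\}.$$

Choose the hub weights so that $w(S_1)=w(S_2)=w(S_3)=L$. Each hub then has weight at most $L-10KL<0$.

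**Lemma 8.** *The maximum weight of a connected set is $L$.*

*Proof.* Let $S$ be connected. There are three cases.

*Case 1: $S$ contains at least two hubs.* The positive weights in one copy sum to at most $9L$. Thus

$$w(S)\le2(L-10KL)+10KL+9KL\le L.$$

*Case 2: $S$ contains neither $z_1$ nor $z_2$.* If $S\subseteq\{q_j,a_j^1,a_j^2\}$ for some $j$, then $w(S)\le2\le L$. Otherwise $q_j\in S$ implies $v_j\in S$, so each copy contributes at most $\sum_jg_j=L$. If $z_3\in S$, this gives $w(S)\le w(S_3)$. If $z_3\notin S$, then $S$ lies in one copy or is a single vertex of $Z$, and again $w(S)\le L$.

*Case 3: the only hub in $S$ is $z_h$, where $h\in\{1,2\}$.* Vertices $a_j^{3-h}$ and $b_j^{3-h}$ in $S$ are leaves of $G[S]$ with negative weight, so we discard them. We omit the superscript $h$ below.

The triple $\{v_j,q_j,a_j\}$ contributes $\tau_j$ to $w(S_h)$. Its contribution to $w(S)$ is at most

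$$\tau_j\ \text{ if }v_j\notin S,\qquad 0\ \text{ if }v_j\in S,\ a_j\notin S,\qquad \tau_j-2\ \text{ if }v_j,a_j\in S.$$

Accordingly, give $v_j\in S$ a *charge* of 2 if $a_j\in S$, and of $\tau_j$ otherwise. Give $b_j\in S$ a charge of $u_j$. To prove $w(S)\le w(S_h)$, it suffices to show that the charges cover the values of all groups that have a vertex $c_j$ in $S$.

Root a spanning tree of $G[S]$ at $z_h$. In each such group, choose a vertex $c_j\in S$ of minimum depth. If its parent is $b_j$, then the charge of $b_j$ pays for the group. Otherwise its parent is some $v_i$, and there are two possibilities.

- The parent of $v_i$ is $q_i$. Then $a_i\in S$, and the charge of 2 pays for the at most two groups that use $v_i$.
- The parent of $v_i$ is its other neighbor on the path. By the choice of $c_j$, that neighbor lies in a different group. Only the group of $c_j$ uses $v_i$, and a charge of at least $\tau_i$ pays for it. ∎

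### 5.2 The fractional points

We define moves within each copy. Write $[v]$ for the unit vector of a vertex $v$. For $h=1,2$ and a group $X$, put

$$o_j^h=[v_j]-[a_j^h],\qquad f_X^h=\sum_{j\in X}[c_j]+\sum_{j:\ j,j+1\in X}o_j^h.$$

These vectors have weights $-\tau_j^h$ and $g(X)$, respectively.

Each equation of (2) equates two consecutive groups $X$ and $X'$, with $h=1$ for a link and $h=2$ for a pair of blocks. Let $j$ be the last item of $X$. The equation gives four moves for $S_h$:

$$m_1=f_X^h+[b_j^h],\qquad m_2=f_{X'}^h+[b_{j+1}^h],$$

$$m_3=m_1+o_j^h+f_{X'}^h,\qquad m_4=m_2+o_j^h+f_X^h.$$

They satisfy

$$f_X^h-f_{X'}^h=m_4-m_2-m_3+m_1.\tag{8}$$

We add two further kinds of moves. For $S_3$, take $[v_j]+[q_j]$ for every $j<N$. For $S_2$, take $-[q_j]-[a_j^2]$ whenever $j$ and $j+1$ lie in the same block. For such a $j$,

$$o_j^2=\big([v_j]+[q_j]\big)+\big(-[q_j]-[a_j^2]\big).\tag{9}$$

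All these moves have weight zero. Moves for the same set $S_h$ with disjoint supports can be applied simultaneously. Indeed, the vertices added by a move reach the hub through its vertex $b_j^h$ or $b_{j+1}^h$, or through $c_j$ when $h=3$. A retained vertex $q_j$ that loses $a_j^h$ gains $v_j$.

Supports have bounded size, and each vertex lies in a bounded number of them. So we obtain three move systems, each with a constant number $\chi$ of classes. Let $x^\circ$ be the average of their centers, and let $d$ be the characteristic vector of all vertices $c_j$ in all copies. Then

$$w(x^\circ+\varepsilon d)=L(1+\varepsilon K).\tag{10}$$

**Lemma 9.** *If $L^2\le t\le2^{\eta L}/4$, then $x^\circ+\varepsilon d\in R_t(G)$ for $\varepsilon=\eta L/(18\chi t)$.*

*Proof.* Let $\pi x\le\pi_0$ be a valid integer inequality with $\pi_0\le t$. Fix a copy, let $y_j=\pi_{c_j}$, and let $D$ be the sum of $|\pi m|$ over all moves in this copy.

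By (8) and (9), the difference between the two sides of an equation of (2) is a signed sum of terms $\pi m$. Each move is used for at most two equations, so $\operatorname{err}(y)\le2D$. We claim that

$$\sum_jy_j\le\frac{3t}{\eta L}\,D.\tag{11}$$

First suppose that $\operatorname{err}(y)>\eta L$, so that $D>\eta L/2$. The set of all vertices $c_j,v_j,q_j$ in the copy is connected, and each $[v_j]+[q_j]$ is a move. Hence $\sum_jy_j\le t+D$. This gives (11), since $t<2tD/(\eta L)$ and $t\ge\eta L$.

Now suppose that $\operatorname{err}(y)\le\eta L$. If all block sums were positive, then Lemma 2 would give $y(B_i)>2^{\eta L}\ge4t$. This is impossible, because $y_j\le t$ for every $j$. So some block sum is nonpositive, and therefore every block sum is at most $\operatorname{err}(y)$. Thus $\sum_jy_j\le2LD\le2tD/L$, and (11) follows.

By Lemma 3, the sum of $D$ over all copies is at most $6\chi(\pi_0-\pi x^\circ)$. Summing (11) over the copies gives $\varepsilon\,\pi d\le\pi_0-\pi x^\circ$, as required. ∎

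*Proof of Theorem 2.* Since $R_t(G)$ shrinks as $t$ grows, we may assume that $t$ exceeds a suitable constant, at the cost of decreasing $c$. Put $L=\lceil\eta^{-1}\log_2(4t)\rceil$. Then $L$ is large enough for Lemma 2, and $L^2\le t\le2^{\eta L}/4$.

For small enough $c$ and large $n$, the number $K=\lfloor n/(30L)\rfloor$ is positive, so $KL\ge n/60$. Add isolated vertices of weight zero to reach $n$ vertices. By Lemmas 8 and 9 and equation (10),

$$\operatorname{gap}(R_t(G))\ge1+\frac{\eta KL}{18\chi t}\ge1+\frac{\eta n}{1080\chi t}.\qquad∎$$

## 6 Conclusion

We have determined the worst-case strength of integer inequalities with bounded right-hand side for the connected subgraph polytope, both before and after CG cuts. For $t\le2^{cn}$ and $r\le cn^2$, the upper and lower bounds differ only in a constant factor and a constant in the exponent. The separator and indegree inequalities, all of their sequential liftings, and any linear number of rounds of cuts can together leave a gap of order $n$.

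These results concern the worst case and the original space of variables. They do not limit extended formulations, and they are consistent with the strong bounds observed on random instances in [13]. We leave open whether three deleted vertices in Theorem 2 can be reduced to one or two, and whether the same bound holds for planar graphs.

## References

[1] Y. Benchetrit, S. Fiorini, T. Huynh, and S. Weltge. Characterizing polytopes in the 0/1-cube with bounded Chvátal-Gomory rank. *Mathematics of Operations Research*, 43(3), 2018.

[2] B. Bollobás. The isoperimetric number of random regular graphs. *European Journal of Combinatorics*, 9(3):241–244, 1988.

[3] J. Buresh-Oppenheim, N. Galesi, S. Hoory, A. Magen, and T. Pitassi. Rank bounds and integrality gaps for cutting planes procedures. *Theory of Computing*, 2:65–90, 2006.

[4] V. Chvátal, W. Cook, and M. Hartmann. On cutting-plane proofs in combinatorial optimization. *Linear Algebra and its Applications*, 114/115:455–499, 1989.

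[5] A. Del Pia. A quadratic upper bound on the Chvátal rank of polytopes in the 0/1-cube. arXiv:2609.32210, 2026.

[6] F. Eisenbrand and A.S. Schulz. Bounds on the Chvátal rank of polytopes in the 0/1-cube. *Combinatorica*, 23(2):245–261, 2003.

[7] J. Feigenbaum, C.H. Papadimitriou, and S. Shenker. Sharing the cost of multicast transmissions. *Journal of Computer and System Sciences*, 63(1):21–41, 2001.

[8] P.F.S. Moura, H. Yaman, and R. Leus. On the connected (sub)partition polytope. arXiv:2401.01716, 2024.

[9] D. Rehfeldt, H. Franz, and T. Koch. Optimal connected subgraphs: Integer programming formulations and polyhedra. *Networks*, 80(3):314–332, 2022.

[10] T. Rothvoß and L. Sanità. 0/1 polytopes with quadratic Chvátal rank. *Operations Research*, 65(1):212–220, 2017.

[11] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, Chichester, 1986.

[12] M. Singh and K. Talwar. Improving integrality gaps via Chvátal-Gomory rounding. In *APPROX/RANDOM 2010*, pages 366–379. Springer, 2010.

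[13] Y. Wang, A. Buchanan, and S. Butenko. On imposing connectivity constraints in integer programs. *Mathematical Programming*, 166:241–271, 2017.
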